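# Distributional Boosting Learns Its Own Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting of Gaussian location–scale models is usually run with a fixed step size $\nu$, and no general guarantee says what it converges to. We show that the fitted variance has a floor at $\nu/2$. For a constant scale and any greedily selected least squares base learners, the algorithm never diverges, and it reaches the maximum likelihood fit when $\nu\le2\hat\sigma^2$. For larger $\nu$ the mean keeps moving, and the variance can only converge to $\nu/2$, whatever the data. We prove global convergence to $\max\{\hat\sigma^2,\nu/2\}$ for small scale steps and $\nu/\hat\sigma^2$ below a universal constant $C_*\in[4,5]$, and we show that this constant is sharp. For covariate-dependent scales, the floor becomes a semidefinite constraint. The solution of the constrained problem attracts the algorithm locally, while the true parameter is unstable.

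## 1 INTRODUCTION

Distributional regression models several parameters of a response distribution at once. Boosting fits such models and selects their variables by updating the parameters in turn (Mayr et al., 2012). The step size is commonly fixed at $0.1$ and regarded as a matter of speed.

**Boosting Distributions** Schulte and Rügamer (2025) prove convergence of boosted additive models when $\nu^{-1}X_j^\top X_j$ bounds the corresponding block of the Hessian. Their theory does not cover the Gaussian location–scale model. They show that its loss is biconvex but not globally smooth, and they observe divergence in experiments. This model has a special feature: the Hessian in the mean is weighted by the inverse of the *fitted* variance. The algorithm therefore has some control over whether its own stability condition holds.

**Related Literature** The sensitivity of distributional boosting to the scale of the response is known in practice (Hofner et al., 2016). Zhang et al. (2022) show that, for a constant scale, the optimal mean step equals the current variance. They and Wu et al. (2026) design adaptive steps. These works do not identify the limit of the fixed-step algorithm.

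The mechanism we study is an instance of the *edge of stability* (Cohen et al., 2021). Damian et al. (2023) explain how oscillations restore stability, and they introduce curvature-constrained optimization as a description of the dynamics. The central flow of Cohen et al. (2025) develops this description, and Berthier (2026) derives it formally. Litman (2026) uses a telescoping identity to obtain a law for step-weighted curvature. Convergence to period-two orbits is known in special models (Chen and Bruna, 2023), locally and slightly above the stability threshold (MacDonald et al., 2025; MacDonald and Vidal, 2026), and for almost every start in a certified region in rank-one factorization (Moon, 2026). Our global theorem allows greedy selection among arbitrary blocks and every start that does not hit the least squares fit exactly. It also has a sharp range of validity.

**Problem Statement** When the Hessian bound fails at the maximum likelihood estimate, does distributional boosting change its variance estimate until it is stable? If so, what does it estimate?

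**Our Contributions** We prove:

1. For a constant scale, boundedness at every mean step size and an exact law identifying $\nu/2$ as the average fitted variance above the threshold $2\hat\sigma^2$.
2. Global convergence to $\max\{\hat\sigma^2,\nu/2\}$ for small scale steps, up to a sharp universal constant.
3. Stable states in which greedy selection chooses one base learner forever.
4. For log-linear scales, local convergence to the solution of an explicit constrained problem, and hence inconsistency from nearby starts.

## 2 BACKGROUND

### 2.1 Notation

Let $y\in\mathbb R^n$, and let $\Pi_1,\dots,\Pi_J$ be the orthogonal projections onto the column spaces of the mean base learners. These spaces may overlap. Their sum is the *model space*. Let $\hat\psi$ be the least squares fit in it, and assume
$$\hat\sigma^2:=\|y-\hat\psi\|^2/n>0.$$
The case $J=1$ is called *joint* updating.

### 2.2 Boosting a Gaussian Location–Scale Model

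We first take the base learner for $\log\sigma$ to be the intercept. Start from any $\psi_0$ in the model space and any $\sigma_0>0$, and write $r_k=y-\psi_k$. Fitting the base learners to the negative gradients of the Gaussian loss, in cyclic order, gives
$$
\begin{aligned}
j_k&\in\arg\max_j\|\Pi_jr_k\|,\\
\psi_{k+1}&=\psi_k+\nu\sigma_k^{-2}\Pi_{j_k}r_k,\\
\log\sigma_{k+1}&=\log\sigma_k+\eta\Big(\frac{\|r_{k+1}\|^2}{n\sigma_k^2}-1\Big).
\end{aligned}\tag{1}
$$
Ties are broken arbitrarily. In practice $\eta=\nu$. We distinguish the two because multiplying $y$ by $c$ amounts to replacing $\nu$ by $\nu/c^2$ while keeping $\eta$.

A run is *regular* if $\psi_k\ne\hat\psi$ for all $k$. Given $\psi_0\ne\hat\psi$, all but countably many $\sigma_0$ give regular runs (Appendix B.1).

## 3 THEORETICAL PROPERTIES OF DISTRIBUTIONAL BOOSTING

### 3.1 Constant Scale

#### 3.1.1 Warm Up: Arbitrary Mean Steps

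A mean step in (1) satisfies
$$\|r_k\|^2-\|r_{k+1}\|^2=\Big(\frac{2\sigma_k^2}{\nu}-1\Big)\|\psi_{k+1}-\psi_k\|^2.\tag{2}$$
If $\sigma_k^2<\nu/2$, the residuals grow, and larger residuals push the variance up. At $\sigma_k^2=\nu/2$, the mean step is a reflection.

**Theorem 1.** *Let $\nu>0$ and $0<\eta\le1/2$. In every run, $\psi_k$ and $\log\sigma_k$ are bounded.*

*(i) If $\nu\le2\hat\sigma^2$, then $(\psi_k,\sigma_k^2)\to(\hat\psi,\hat\sigma^2)$.*

*(ii) If $\nu>2\hat\sigma^2$ and the run is regular, then $\|\psi_{k+1}-\psi_k\|\not\to0$ and*
$$\lim_{t\to\infty}\frac{\sum_{k<t}\|\psi_{k+1}-\psi_k\|^2\,\sigma_k^2}{\sum_{k<t}\|\psi_{k+1}-\psi_k\|^2}=\frac\nu2.$$
*In particular, $\nu/2$ is the only possible limit of $\sigma_k^2$.*

Part (ii) telescopes (2), in the manner of Litman (2026). It does not show that the variance converges.

#### 3.1.2 Global Convergence

Set $h=2\eta$, $\rho=2\hat\sigma^2/\nu$ and $q(v)=(2/v-1)^2$. Normalize the iterates as
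$$v_k=\frac{2\sigma_k^2}{\nu},\qquad R_k=\frac{2\|r_k\|^2}{n\nu},\qquad m_k=\frac{2\|\Pi_{j_k}r_k\|^2}{n\nu}.$$
Then
$$R_{k+1}=R_k+(q(v_k)-1)m_k,\qquad v_{k+1}=v_k\exp\{h(R_{k+1}/v_k-1)\}.\tag{3}$$
The loss need not decrease, but greedy selection supplies another monotone quantity. It reduces the problem to two dimensions.

**Proposition 1.** *For all step sizes, $F_k:=R_k-m_k$ decreases to a limit $F\ge\rho$. With $z_k=hm_k$, a bounded run follows, up to errors tending to zero, the planar map*
$$T_{h,F}:\qquad z'=q(v)z,\qquad v'=v\exp\Big\{\frac{z'-h(v-F)}{v}\Big\}.\tag{4}$$
*For joint updates, $F_k\equiv\rho$ and there are no errors.*

At $h=0$ the map is $T_0(z,v)=(z',ve^{z'/v})$, which has no parameters. A *burst from level* $F\in(0,1)$ is a two-sided orbit of $T_0$ with $z_k\ge0$ and $v_k\to F$ as $k\to-\infty$. It describes a rapid rise of the variance caused by a growing oscillation. Define
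$$F_*=\sup\{F<1:\text{some burst from level }F\text{ has a term }v_k\ge2\},\qquad C_*=2/F_*.$$

**Theorem 2.** *The constant $C_*$ lies in $[4,5]$ and has the following properties.*

*(i) For every $C<C_*$ there is an $\eta_0>0$, depending only on $C$, such that for all data and blocks, all $\nu\le C\hat\sigma^2$ and all $\eta\le\eta_0$, every regular run satisfies*
$$\sigma_k^2\to\max\{\hat\sigma^2,\nu/2\},\qquad \|\psi_k-\hat\psi\|^2/n\to(\nu/2-\hat\sigma^2)_+.$$

*(ii) Let $\nu=C\hat\sigma^2$ with $C>C_*$, and use joint updates. For every sufficiently small $\eta$, there is a regular run with $\sigma_0^2=\|r_0\|^2/n$ in which $\sigma_k^2$ does not converge.*

**Remark 1.** In (i) the loss converges, and the mean square of the standardized residuals tends to one. Neither diagnostic reveals that the variance has been set by the step size.

**Remark 2.** At $v=2$ the mean step is an exact line search. A burst that can reach this value can almost erase the oscillation. The variance then sinks back toward $\hat\sigma^2$, and another burst follows. This is the source of (ii).

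#### 3.1.3 Variable Selection

The floor is locally attracting at every $\nu>2\hat\sigma^2$, including values beyond $C_*\hat\sigma^2$.

**Proposition 2.** *Let $\nu>2\hat\sigma^2$ and $\eta\le1/3$. Let $\psi$ be in the model space, with residual $r=y-\psi$ satisfying $\|r\|^2/n=\nu/2$. Suppose block $j$ is the unique greedy choice at both $r$ and $r-2\Pi_jr$. Then every run with $(\psi_0,\sigma_0^2)$ close enough to $(\psi,\nu/2)$ selects $j$ in every iteration, and $\sigma_k^2\to\nu/2$ geometrically.*

### 3.2 Covariate-Dependent Scale

Suppose the scale learner is a factor, the mean is updated jointly, and the model space is a direct sum of spaces supported on the factor levels. Then the algorithm splits into copies of (1), and Theorems 1 and 2 hold level by level.

For a general log-linear scale we have a local result. Let the data be i.i.d. with
$$y\mid x,w\sim\mathcal N\big(x^\top\beta_0,\ e^{2w^\top\xi_0}\big).$$
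Assume that $x$ and $w$ are bounded, that their second moment matrices are nonsingular, and that $w$ contains an intercept. Let $\ell_n$ be the average negative log-likelihood. Joint updates with fixed penalty matrices $P,\tilde P\succeq0$ are
$$
\beta'=\beta-\nu M_n^{-1}\nabla_\beta\ell_n(\beta,\xi),\qquad
\xi'=\xi-\eta\tilde M_n^{-1}\nabla_\xi\ell_n(\beta',\xi),\tag{5}
$$
where $M_n=n^{-1}\sum x_ix_i^\top+P$ and $\tilde M_n=n^{-1}\sum w_iw_i^\top+\tilde P$. Denote their limits by $M$ and $\tilde M$, and put
$$\mathcal L(\xi)=\mathbb E\big[w^\top\xi+\tfrac12e^{2w^\top(\xi_0-\xi)}\big],\qquad H(\xi)=\mathbb E\big[xx^\top e^{-2w^\top\xi}\big].$$
The convex problem
$$\min_\xi\ \mathcal L(\xi)\quad\text{subject to}\quad H(\xi)\preceq\frac2\nu M\tag{6}$$
has a unique solution $\xi_\nu$.

**Theorem 3.** *Suppose $\xi_0$ violates the constraint in (6), and $\frac2\nu M-H(\xi_\nu)$ has a one-dimensional kernel. Fix a sufficiently small $\eta>0$. Almost surely, for all large $n$, iteration (5) has an attracting orbit of period two. Its points converge to $(\beta_0\pm d,\xi_\nu)$ as $n\to\infty$, where $d\neq0$ lies in that kernel. Any sequence of fixed points converging to $(\beta_0,\xi_0)$ is linearly unstable for large $n$.*

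**Remark 3.** Up to the factor two, the constraint in (6) is the Hessian bound that Schulte and Rügamer (2025) assume. Distributional boosting enforces the bound by biasing the scale model. This is an exact instance of the constrained description of Damian et al. (2023).

## 4 EXAMPLES

The following examples are consequences of the results above. We report no simulations.

**Units.** Take $\nu=\eta=0.1$ and a residual standard deviation of 16 cm. If the response is recorded in centimetres, then $\sigma_k\to16$. If it is recorded in metres, the only possible limit in a regular run is $\sqrt{0.05}\approx0.224$, or 22.4 cm.

**Omitted Predictors.** For mutually orthogonal blocks, the condition in Proposition 2 only excludes ties. Any tie-free fit with mean squared residual $\nu/2$ then has a neighborhood from which one block is selected forever, however much variance the other blocks could explain.

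**Spurious Heteroscedasticity.** Let $x$ be scalar, let $w$ encode a factor $g$, and let $P=0$. Suppose the true variance is a constant $\tau^2<\nu/2$. The stationarity condition for (6) gives
$$\sigma_g^2=\tau^2+d^2\,\mathbb E[x^2\mid g].$$
The fitted variance thus depends on $g$ whenever $\mathbb E[x^2\mid g]$ does.

## 5 DISCUSSION

Fixed-step distributional boosting can stabilize itself by absorbing the oscillation of its mean into its variance estimate. The result can be a flat loss curve together with a variance that no longer depends on the data.

**Practical Implications** A fitted variance near $\nu/2$ calls for rescaling the response or reducing the mean step. With a constant scale, the adaptive step $\nu_k=0.1\sigma_k^2$ of Zhang et al. (2022) turns the mean update into ordinary $L_2$-Boosting and removes the floor.

**Future Research** Our proof gives no numerical value for $\eta_0$, so we do not know whether Theorem 2(i) covers $\eta=0.1$. Theorem 1 and Proposition 2 do cover it. We also do not know whether the non-convergent runs above $C_*$ can have positive measure. A global version of Theorem 3 remains open.

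# SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

### A.1 Fixed Points

We use two standard facts.

**(D1)** Suppose the Jacobian at a fixed point has spectral radius below one. In a suitable norm, the map and all $C^1$-close maps contract a small ball around that point into itself. Hence the attracting fixed point persists under perturbation. A sequence that follows the map with errors tending to zero, and accumulates at the point, converges to it.

**(D2)** Let a smooth family of planar maps have a common fixed point with eigenvalues $\lambda_1>1\ge\lambda_2>0$, and fix $\lambda\in(1,\lambda_1)$. The points whose local backward orbits approach the fixed point at rate $O(\lambda^{-k})$ form an arc tangent to the first eigenvector. This strong unstable manifold depends continuously on the parameter (Hirsch et al., 1977). If $\lambda_2<1$, the map is locally topologically conjugate to its linear part, by the Hartman–Grobman theorem.

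For $0<F<1$, the map $T_{h,F}$ fixes $(0,F)$, with eigenvalues $q(F)$ and $1-h$. It also fixes $(z_*,1)$, where $z_*=h(1-F)$. The Jacobian there, in logarithmic coordinates, is
$$\begin{pmatrix}1&-4\\ z_*&1-h-4z_*\end{pmatrix}.\tag{7}$$
Its determinant is $1-h$ and its trace is $2-h-4z_*$. Its spectral radius is therefore below one for $0<h\le2/3$.

### A.2 Two Inequalities

For $|u|<1$, define
$$\omega(u)=\frac1{1-u_+^2},\quad \alpha(u)=(1-u)^2\omega(u),\quad \gamma(u)=(1+u)^2\omega(u),\quad G(u)=\frac{2u^2}{(1+u_+)^2},$$
and $g(u)=\log q(1+u)=-4\operatorname{artanh}u$. Note that $\alpha=e^g\gamma$ and $\alpha-\gamma=-4u\omega$. For a pair $u,u'$, put
$$\Delta=u'-u,\qquad L=(1+u)\log\frac{1+u'}{1+u},\qquad A=L\,(\alpha(u')-\gamma(u))+G(u')-G(u).$$
We always have $L\le\Delta$.

**Lemma 1.** *If $-3/5\le u\le u'<1$, then $A\le0$.*

*Proof.* If $u'\le0$, put $s=u+u'\le0$. Then $A=-Ls(2-\Delta)+2s\Delta\le0$.

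If $u\ge0$, put $c=u/(1+u)$ and $c'=u'/(1+u')$. We have $\alpha(u')=1-2c'$, $\gamma(u)\ge1+2c$ and $L\ge c'-c$. Since $G(u')-G(u)=2(c'^2-c^2)$, the claim follows.

In the remaining case, write $u=-a<0<u'=b$, $c=b/(1+b)<1/2$ and $d=c-a$. Then
$$A=-L(2d+a^2)+2d(c+a).$$
If $2d+a^2<0$, use $L\le a+b$ and $b-c\le2c^2$ to get
$$A\le2|d|(b-c)-(a+b)a^2\le4(a-c)c^2-ca^2\le0.$$
Otherwise let $p=a+c-ac$. Then $L=-(1-a)\log(1-p)\ge2(1-a)p/(2-p)$, which gives
$$A\le-\frac2{2-p}\big[pd^2-2acd+(1-a)pa^2\big].$$
Since $p\ge c(1+a)$ and $a\le3/5$, we have $(1-a)p^2\ge(1-a)(1+a)^2c^2\ge c^2$. The bracket is therefore nonnegative. ∎

The next integral is an entry–exit integral in the sense of slow–fast systems (De Maesschalck and Schecter, 2016).

**Lemma 2.** *For $0<b<1$,*
$$I(b):=\int_{-b/(1+b)}^b\frac{g(u)}{u+3/5}\,du\ge\frac{b^3}{600}.$$

*Proof.* Differentiate, and use $\operatorname{artanh}c\ge c$ and $(1+b)^2(3-2b)<5$:
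$$\frac{I'(b)}{20}\ge\frac b{(1+b)^2(3-2b)}-\frac{\operatorname{artanh}b}{3+5b}\ge\frac{\phi(b)}{3+5b},$$
where $\phi(b)=(b^2+b^3+2b^4)/5-(\operatorname{artanh}b-b)$. By the AM–GM inequality,
$$Q(b):=\tfrac15\big(b^3/3+b^4/4+2b^5/5\big)\ge0.196\,b^4.$$
The power series of $\operatorname{artanh}$ has nonnegative coefficients, so
$$\int_0^b(\operatorname{artanh}t-t)\,dt\le(\log2-\tfrac12)b^4\le0.194\,b^4.$$
Hence $\int_0^b\phi\ge Q(b)/100\ge b^3/1500$ for every $b\in(0,1)$. The weight $1/(3+5b)$ is decreasing and at least $1/8$. Integration by parts gives $I(b)\ge\frac{20}8\int_0^b\phi$. ∎

## B PROOFS

### B.1 Proof of Theorem 1

The function $\max_j\|\Pi_j\cdot\|$ is a norm on the model space. Thus, for some $\theta>0$,
$$\theta(R_k-\rho)\le m_k\le R_k-\rho.$$
From $e^t\ge1+t$ we obtain
$$v_{k+1}\ge(1-h)v_k+hR_{k+1}.\tag{8}$$

**Boundedness.** By (8), $v_k\ge\underline v:=\min\{v_0,\rho\}$. If $k\ge1$ and $R_k\ge1/h$, then $v_k\ge1$, so $R_{k+1}\le R_k$. If $R_k<1/h$, then $R_{k+1}\le\max\{1,q(\underline v)\}/h$. Hence $R_k\le\bar R$ for some $\bar R$. Now $v_{k+1}\le v_k$ when $v_k\ge\bar R$, and $v_{k+1}\le\bar Re^{\bar R/\underline v}$ otherwise.

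**If $R_k\to R_\infty$, then $v_k\to R_\infty$.** Inequality (8) gives $\liminf v_k\ge R_\infty$. Take a subsequence along which $v_{k+1}\to v^+:=\limsup v_k$ and $v_k\to v\in[R_\infty,v^+]$. Then $v^+=v\exp\{h(R_\infty/v-1)\}\le v$. This forces $v=v^+=R_\infty$.

**Part (i).** Here $\rho\ge1$, so (8) gives $v_k\ge1-(1-h)^k$. The positive increments of $R_k$ are therefore summable, and $R_k$ converges. If its limit exceeded $\rho$, then $(1-q(v_k))m_k$ would eventually be bounded below by a positive constant, contradicting (3). Thus $R_k\to\rho$ and $v_k\to\rho$.

**Part (ii).** Suppose $m_k\to0$. Then $R_k\to\rho$ and $v_k\to\rho<1$. By (3), $R_k$ is eventually nondecreasing, so it eventually equals $\rho$. This contradicts regularity. Hence the mean steps do not tend to zero, and the sum of their squares diverges. Sum (2), divide by that sum, and use boundedness. ∎

**Regular runs.** A run can first hit $\hat\psi$ at time $k+1$ only if $v_k=2$. For each fixed sequence of blocks, $v_k$ is analytic in $v_0>0$. It is nonconstant because $v_k\ge e^{-hk}v_0$. Thus only countably many $v_0$ are exceptional.

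### B.2 Proofs of Propositions 1 and 2

By greedy selection,
$$F_k=\frac2{n\nu}\min_j\|(I-\Pi_j)r_k\|^2\ge\rho.$$
The update leaves $(I-\Pi_{j_k})r_k$ unchanged, so $F_{k+1}\le F_k$. Equation (3) gives
$$m_{k+1}=q(v_k)m_k+F_k-F_{k+1},\qquad R_{k+1}=F_{k+1}+m_{k+1}.$$
This proves Proposition 1.

For Proposition 2, note that while block $j$ is selected, $F_k=F_0$ and $(z_k,v_k)$ follows $T_{h,F_0}$ exactly. Moreover,
$$r_k=(I-\Pi_j)r_0\pm\sqrt{m_k/m_0}\;\Pi_jr_0.$$
The start $(\psi,\nu/2)$ corresponds to the attracting fixed point in (7). By (D1), nearby starts stay close to it. Their residuals therefore stay close to $r$ or $r-2\Pi_jr$, where $j$ is the strict greedy choice. Induction and (D1) finish the proof. ∎

### B.3 Bursts

**Lemma 3.** *We have $2/5\le F_*\le1/2$. From every level $F<F_*$ there is a burst with a term $v_k>2$.*

*Proof.* Along a burst, $v_k$ is nondecreasing and
$$z_k=v_{k-1}\log(v_k/v_{k-1})\le v_k/e.$$
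If $1\le v_k<2$, then $\log(v_{k+1}/v_k)\le q(v_k)/e\le(2-v_k)/e<\log(2/v_k)$. A burst can therefore first reach $2$ only by a jump from below $1$.

*Levels $F\ge1/2$.* Let $v=v_k<1$. The function $t\mapsto t\log(v/t)$ decreases for $t\ge v/e$. Hence $z_k\le\frac12\log(2v)\le4v^3/(3e)$. Using $4-v^2\le15/4$ and $5/e<2$, we get
$$\log\frac{v_{k+1}}v\le\frac4{3e}(2-v)^2<\frac{2(2-v)}{2+v}\le\log\frac2v.$$
Thus $F_*\le1/2$.

*Levels $F\le2/5$.* By (D2), bursts with $z>0$ exist. Each exceeds $1.4F$, since otherwise $z_k$ would grow without bound. The forward images of the unstable half-arc form a connected set, so some burst has $v_0=1.4F\le0.56$. For $k\le0$ we have $q(v_k)>6.6$, and therefore
$$\log1.4=\sum_{k\le0}\frac{z_k}{v_{k-1}}\le\frac{6.6}{5.6}\,\frac{z_0}F.$$
It follows that $z_0/v_0>1/5$ and $v_1>v_0e^{q(v_0)/5}$. The last expression decreases on $(0,0.56]$ and exceeds $2$ at $0.56$. Thus $F_*\ge2/5$.

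*Levels $2/5<F<F_*$.* Choose a burst from a level $\tilde F>F$ with $v_0<1$ and $v_1\ge2$. Keep $v_0$, replace $z_0$ by any $z\ge z_0$, and construct a sequence backward. Let $v_{k-1}\in[1/e,v_k]$ solve $v_{k-1}\log(v_k/v_{k-1})=z_k$, and set $v_{k-1}=1/e$ if there is no solution. Then put $z_{k-1}=z_k/q(v_{k-1})$.

Every term is continuous in $z$. Also $z_k$ decays geometrically as $k\to-\infty$, locally uniformly in $z$, and $v_k-v_{k-1}\le ez_k$. So $\Lambda(z)=\lim_{k\to-\infty}v_k$ is continuous. It equals $\tilde F$ at $z_0$ and equals $1/e$ for large $z$. Hence $\Lambda(z)=F$ for some $z>z_0$. Since $F>1/e$, this sequence is never truncated. It is a burst from level $F$ with $v_1>2$. ∎

**Lemma 4.** *Let $F_*<F_1<1$. There are $\kappa,h_1>0$ with the following property. If $h\le h_1$ and $F_1\le F\le1$, then every two-sided orbit of $T_{h,F}$ with $0\le z_k\le v_k-F$ for all $k$ and $v_0\le1$ satisfies $v_k\le2-\kappa$ for all $k\ge0$.*

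*Proof.* We first claim that, for some $\kappa_0\in(0,1/2)$ and all small $h$, $v_k\le3/2$ implies $v_{k+1}\le2-\kappa_0$. Otherwise, after shifting time, there are such orbits with $h\to0$, $v_0\le3/2$ and $\liminf v_1\ge2$.

Since $v_{k-1}\le e^hv_k$, a diagonal subsequence converges to an orbit of $T_0$ with $v_k\ge F_1$, $v_0\le3/2$ and $v_1\ge2$. Backward in time, its $v_k$ converge and its $z_k$ tend to zero. As $z_1>0$, some $q(v_k)$ exceeds one, so its level is below one. It is thus a burst from a level in $[F_1,1)$ that reaches $2$, contradicting $F_1>F_*$.

Every excursion above $3/2$ therefore starts with $2-v\ge\kappa_0$ and $z\le2$. While $3/2<v<2$, we have $q(v)\le\frac49(2-v)^2\le\frac19$, and so
$$z'\le z/9,\qquad v'-v\le z'e^{z'/v}\le1.2z'\le\tfrac4{15}(2-v)z.$$
The values of $z$ in the excursion sum to at most $9/4$. Hence $2-v$ stays above $\kappa_0\prod(1-4z/15)\ge2\kappa_0/5$. ∎

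### B.4 Convergence of the Planar Map

**Lemma 5.** *Let $2/5<F_1<1$ and $0<\kappa<1$. For all sufficiently small $h>0$, uniformly in $F\in[F_1,1)$, every orbit of $T_{h,F}$ with $z_0>0$ and $F<v_k\le2-\kappa$ for all $k\ge0$ converges to $(z_*,1)$.*

*Proof.* Write $u=v-1$, $\mu=1-F$ and $\varepsilon=\sqrt h$. The changing constant $K$ and all $O(\cdot)$ constants depend only on $F_1$ and $\kappa$. Along the orbit,
$$z'=L+h(u+\mu)>0,\qquad 1/5\le L/\Delta\le5\quad(\Delta\ne0).\tag{9}$$

**Step 1: an energy.** Put $\alpha_\varepsilon=(1-\varepsilon u)\alpha$ and $\gamma_\varepsilon=(1-\varepsilon u)\gamma$, and define
$$V=E+G(u),\qquad E=(z-z_*)\alpha_\varepsilon(u)-z_*\log(z/z_*).$$
This modifies the Lotka–Volterra energy, which Damian et al. (2023) use for self-stabilization, so that it can handle steps of order one. Minimizing over $z$ gives
$$E\ge z_*(1-\alpha_\varepsilon+\log\alpha_\varepsilon)\ge-Khu^2.\tag{10}$$
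Since $z\alpha_\varepsilon(u)=z'\gamma_\varepsilon(u)$, we have the exact identity
$$V'-V=(L+hu)\big(\alpha_\varepsilon(u')-\gamma_\varepsilon(u)\big)+h\mu(\alpha_\varepsilon-\gamma_\varepsilon-g)(u)+G(u')-G(u).$$
The first difference has the two expansions
$$
\begin{aligned}
\alpha_\varepsilon(u')-\gamma_\varepsilon(u)&=\alpha(u')-\gamma(u)-\varepsilon\Delta+O(\varepsilon(u^2+u'^2))\\
&=-4u\omega+O(|\Delta|+\varepsilon u^2).
\end{aligned}
$$
Use the first against $L$ and the second against $hu$. Define
$$W=4u\omega(u+\mu)+\mu g=4u^2\omega+4\mu(u\omega-\operatorname{artanh}u)\ge4u^2.$$
Together with (9), this yields
$$V'-V\le A-hW-\varepsilon\Delta^2/5+O\big(\varepsilon|u'^3-u^3|+h|u\Delta|+\varepsilon hu^2\big).$$
For any $t>0$ we have $h|u\Delta|\le\varepsilon(t\Delta^2+hu^2/(4t))$. Hence
$$V'-V\le A-(1-K\varepsilon)hW-\varepsilon\Delta^2/10+K\varepsilon|u'^3-u^3|.\tag{11}$$

For a rising step, Lemma 1 gives
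$$V'-V\le K\varepsilon|u'^3-u^3|\qquad(\Delta\ge0).\tag{12}$$

For a falling step, (9) and $L\le\Delta$ give $|\Delta|<h(u+\mu)\le2h$. The functions $\alpha'$ and $G''$ are Lipschitz, with $\alpha'(0)=-2$ and $G''(0)=4$. The terms $\mp2\Delta^2$ therefore cancel in the Taylor expansion of $A$:
$$A=\Delta\big(G'(u)-4u\omega\big)+O\big(\Delta^2(|u|+|\Delta|)\big).$$
Let $\mu_0=3/5$. Since $\mu\le\mu_0$ and $ug(u)\le0$,
$$hW\ge\frac{|\Delta|W}{u+\mu}\ge|\Delta|\Big(4u\omega+\frac{\mu_0g}{u+\mu_0}\Big),$$
and the last bracket is $O(u^2)$. Define
$$N(u)=G(u)+\int_0^u\frac{\mu_0g(t)}{t+\mu_0}\,dt.$$
As $N''=O(|u|)$, we have $\Delta N'(u)=N(u')-N(u)+O(\Delta^2(|u|+|\Delta|))$. Both Taylor remainders are $O(h|u\Delta|+h\Delta^2)$. They are absorbed by the negative terms in (11), as before. Applying the lower bound on $hW$ then gives
$$V'-V\le N(u')-N(u)+K\varepsilon|u'^3-u^3|\qquad(\Delta<0).\tag{13}$$

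**Step 2: troughs and peaks.** If $u_k$ is eventually monotone, then $v_k$ has a limit $v$, and $z_k\to h(v-F)$ by (9). The case $v=F$ is impossible, because $z_k>0$ would eventually increase. Thus $q(v)=1$, and the lemma follows.

Otherwise there are infinitely many alternating troughs $(\Delta_{k-1}<0\le\Delta_k)$ and peaks $(\Delta_{k-1}\ge0>\Delta_k)$. We have
$$z_k-h(u_k+\mu)=L_{k-1}-h\Delta_{k-1},\qquad z_{k+1}-h(u_k+\mu)=L_k.$$
For $h<1/5$, these have the signs of $\Delta_{k-1}$ and $\Delta_k$. At a trough, therefore, $z_{k+1}>z_k$, so $u_k<0$ and $z_k<z_*$. At a peak, likewise, $u_k>0$ and $z_k>z_*$.

Consider a trough $u=-a$ and the following peak $u=b$, and put $c=b/(1+b)$. During the rise there is a time with $z_k\le z_*<z_{k+1}$. At that time $-a\le u_k<0$ and $|\log(z_k/z_*)|\le g(u_k)=O(a)$. It follows that $E_k=O(ha^2)$ and $V_k\le2a^2+Kha^2$. At the peak, (10) gives $V\ge2c^2-Khb^2$. Summing (12) between these times shows that
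$$a\ge(1-K\varepsilon)c.\tag{14}$$

**Step 3: summation.** Since $G(b)=G(-c)$, Lemma 2 gives
$$N(b)-N(-c)=\mu_0I(b)\ge b^3/1000.$$
For negative $u$ in the relevant range, $g(u)\ge-4u$ implies $4u^2\le N'(u)\le Ku^2$. By (14), for small $h$,
$$N(b)-N(-a)\ge\frac{b^3}{1000}+\frac43(a^3-c^3)_+-K\varepsilon c^3\ge\frac{a^3+b^3}{4000}.\tag{15}$$

Let $-a_i$ be the successive troughs and $b_i$ the peaks following them. Sum (12) and (13). Since $V$ is bounded below by (10), the partial sums of
$$N(b_i)-N(-a_i)-K\varepsilon(a_i^3+b_i^3)$$
are bounded above. By (15), $\sum(a_i^3+b_i^3)<\infty$ for small $h$. Thus $u_k\to0$, and (9) gives $z_k\to z_*$. ∎

### B.5 Proof of Theorem 2

Lemma 3 gives $4\le C_*\le5$.

**Part (i).** By Theorem 1 we may assume $C>2$ and $\rho<1$. Put $F_1=2/C>F_*$, and take $h$ small enough for Lemmas 4 and 5 and for (7). Let $F=\lim F_k\ge F_1$, and let $\Omega$ be the set of accumulation points of $(z_k,v_k)$. By Theorem 1 and Proposition 1, $\Omega$ is compact and $T_{h,F}(\Omega)=\Omega$. Every point of $\Omega$ thus lies on a two-sided orbit in $\Omega$.

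The map satisfies
$$v'-F\ge(1-h)(v-F)+z'.$$
Iterating this from the distant past shows that $v\ge F$ on $\Omega$. One further application gives $z\le v-F$ on $\Omega$.

By Theorem 1(ii), some point of $\Omega$ has $z>0$. We claim that some point has both $z>0$ and $v\le1$. If not, then $v>1$ along a backward orbit with $z>0$. Its $z$-values increase backward to a finite positive limit, so $q(v)\to1$ and $v\to1$. Since $\Omega$ is closed, it contains a point of the required kind after all.

In particular, $F<1$. By Lemmas 4 and 5, the forward orbit of this point converges to $(z_*,1)$, which therefore lies in $\Omega$. By (7) and (D1), the run itself converges to $(z_*,1)$. Hence $v_k\to1$ and $R_k=F_k+m_k\to1$. Finally,
$$\|\psi_k-\hat\psi\|^2/n=(R_k-\rho)\nu/2\to\nu/2-\hat\sigma^2.$$

**Part (ii).** Now $\rho<F_*$, and runs follow $T_{h,\rho}$ exactly. By Lemma 3, a burst from level $\rho$ exceeds $2$. It converges geometrically backward, so it lies on the strong unstable manifold of $(0,\rho)$. By (D2), for every small $h>0$ the local unstable manifold of $T_{h,\rho}$ contains a point $p$, with $z>0$, that has a forward iterate with $v>2$.

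Consider the starts $(m_0,v_0)=(t,\rho+t)$ for $t\in[0,1]$. They satisfy $\sigma_0^2=\|r_0\|^2/n$. Call a nondegenerate compact interval of parameters *live at time $k$* if $z_k$ vanishes at exactly one of its points, that point is an endpoint, and $v_k<2$ there. The interval $[0,1]$ is live at time $0$.

Take an interval that is live at time $k$, with distinguished endpoint $t_0$. The orbit of $t_0$ stays on $z=0$, where $v$ decreases to $\rho$. Shrink the interval around $t_0$ so that, at some time $k_1>k$, it is still live and its image lies in a linearizing neighborhood of $(0,\rho)$ with $v<(1+\rho)/2$.

This image is a path from the stable manifold into $z>0$. By (D2), its later images come arbitrarily close to $p$. At some time $k_2>k_1$, therefore, $v_{k_2}$ exceeds $2$ somewhere on the interval, while it is below $2$ at $t_0$. Since $q(2)=0$, the function $z_{k_2+1}$ has a zero other than $t_0$. It has no such zero sufficiently near $t_0$, because there $v<2$ at all times from $k$ to $k_2$.

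Let $t_1$ be the nearest such zero. Its orbit has passed through $v=2$ and then decreased along $z=0$. The interval between $(t_0+t_1)/2$ and $t_1$ is thus live at time $k_2+1$, and it excludes $t_0$.

Repeating the construction gives nested compact intervals. A point in their intersection has $z_k>0$ for all $k$, and $v_k<(1+\rho)/2<1$ infinitely often. Its run is regular, and by Theorem 1(ii) its variance does not converge. ∎

### B.6 Proof of Theorem 3

After linear changes of coordinates, assume $M=I$ and $\tilde M=I$. With $\delta=\beta-\beta_0$, the population loss is, up to a constant,
$$\ell(\delta,\xi)=\mathcal L(\xi)+\tfrac12\delta^\top H(\xi)\delta.$$
The function $\mathcal L$ is strictly convex and coercive, with minimizer $\xi_0$. Each $\delta^\top H(\xi)\delta$ is convex in $\xi$, and increasing the intercept gives strict feasibility. So (6) has a unique solution and a positive semidefinite multiplier.

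By complementary slackness and the kernel assumption, the multiplier is $dd^\top/2$ for some $d$ with $\nu H(\xi_\nu)d=2d$. Stationarity reads $\nabla_\xi\ell(d,\xi_\nu)=0$. We have $d\ne0$ because $\xi_\nu\ne\xi_0$. Hence $(\pm d,\xi_\nu)$ is a period-two orbit of the population version of (5).

That map commutes with $\delta\mapsto-\delta$. Compose it with this sign change and linearize at the resulting fixed point $(d,\xi_\nu)$:
$$\delta'=S\delta+\nu B\xi,\qquad \xi'=(I-\eta D)\xi-\eta B^\top\delta'.$$
Here $S=\nu H(\xi_\nu)-I$ has spectrum in $(-1,1]$, $B=\partial_\xi(Hd)$, and $D=\nabla_\xi^2\ell\succ0$. Also $B^\top d\ne0$, because the derivative of $d^\top Hd$ along the intercept is $-2d^\top Hd$. For small $\eta$, we have $0\prec I-\eta D\prec I$, and by continuity from $\eta=0$ there is no real eigenvalue at or below $-1$.

Suppose $(\delta,\xi)$ is an eigenvector with eigenvalue $|\lambda|\ge1$. If $\delta=0$, then $\lambda$ is an eigenvalue of $I-\eta D$, which is impossible. If $\xi=0$, then $\lambda=1$ and $\delta$ is a multiple of $d$, contradicting $B^\top d\ne0$. So both are nonzero. Put
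$$s=\frac{\delta^*S\delta}{\|\delta\|^2}\le1,\qquad t=\frac{\xi^*(I-\eta D)\xi}{\|\xi\|^2}\in(0,1),\qquad c=\frac{\eta\|\delta\|^2}{\nu\|\xi\|^2}>0.$$
Take inner products of the two eigenvalue equations with $\delta$ and $\xi$, and eliminate $\delta^*B\xi$. This gives
$$\lambda-t=-c\lambda(\bar\lambda-s).$$
For real $\lambda\ge1$, the left side is positive and the right side is not. For nonreal $\lambda$, the imaginary parts give $cs=1$, and then the real parts give $|\lambda|^2=ts<1$. Both cases are contradictions, so the period-two orbit is linearly attracting.

The covariates are bounded and $y$ has finite second moment. By the uniform law of large numbers, (5) converges almost surely to the population map, in $C^1$ on compact sets. Applying (D1) to the second iterate gives the attracting sample orbit and its limit.

At $(\beta_0,\xi_0)$ the population Jacobian is block diagonal. Its block $I-\nu H(\xi_0)$ has an eigenvalue below $-1$. Continuity of eigenvalues proves the last assertion. ∎
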